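\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\MID}{\mathit{MID}}

\title{Shifting Half-Windows:\\ A Short Proof of the Local DA Propensity Score Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent School districts that run deferred acceptance often ration some seats by lottery and others by test score. Abdulkadiro\u{g}lu, Angrist, Narita, and Pathak give a formula for the local assignment probabilities in such a match. This note proves their formula by a symmetry argument. An applicant who is close to $k$ screened-school cutoffs has tie-breakers in one of $2^k$ cells. The cells are small translates of one another, so a continuous density makes them almost equally likely. The lottery part of the formula is a product of interval lengths. The proof needs no auxiliary lemmas and no differentiation, allows dependent non-lottery tie-breakers, and bounds the error at a positive bandwidth.
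\end{abstract}

\section{Introduction}

A centralized school match leaves a record of who narrowly won a seat and who narrowly lost one. Under deferred acceptance (DA), these contests are settled by tie-breakers: random numbers at lottery schools, and test scores or similar rankings at screened schools. A researcher who wants to use the contests as experiments must know each applicant's chance of being assigned to each school.

Abdulkadiro\u{g}lu, Angrist, Narita, and Pathak (2021), henceforth AANP, supply this probability. Their main result, Theorem 1, is a formula for the \textit{local DA propensity score}, the limiting assignment rate among applicants who share preferences and priorities and are placed alike relative to shrinking windows around screened-school cutoffs. The formula is free of the unknown distribution of test scores, and it survives further conditioning on applicant characteristics.\footnote{Numbering and comparisons refer to the January 2021 version of AANP. Their Theorem 2, on estimating the score in finite markets, is a separate result and is not treated here.}

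AANP's proof takes tie-breakers one at a time, conditioning each on rejection at the preferred schools that use the earlier ones. Two lemmas express the assignment rate as a product of ratios of the resulting conditional distribution functions. L'H\^opital's rule is then applied to each ratio, a delicate step because the conditional distributions themselves move with the bandwidth.

The proof given here handles all screened schools at once. The cutoffs near an applicant slice the conditioning event into congruent cells, exactly one of which is compatible with the assignment in question. Shifting one cell onto another barely changes the density. The screened-school part of the score is therefore one over the number of cells. This comparison replaces both lemmas, the chain of conditional distributions, and the appeal to L'H\^opital's rule.

The theorem is proved with its original conclusion, for any number of schools, priority groups, and shared or dependent non-lottery tie-breakers. Two points on which the original proof relies are made explicit: smoothness must hold in the group of applicants being conditioned on, and a cutoff acts as a coin toss only when it lies strictly between 0 and 1. Appendix \ref{app:understanding} shows that the statement is false if either point is dropped.

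Several ingredients come from earlier work. The model, the formula, and its interpretation in terms of locally independent coin tosses are AANP's. The lottery calculation follows Abdulkadiro\u{g}lu et al.\ (2017a). The fact that the two sides of a single cutoff are asymptotically equally likely is standard in the regression discontinuity literature.\footnote{See Abdulkadiro\u{g}lu et al.\ (2017b) and Bugni and Canay (2018). Lee (2008) and Cattaneo, Frandsen, and Titiunik (2015) develop the view of regression discontinuity as local random assignment.} Two other papers take a geometric view of assignment. Narita and Yata (2021) define a score for general algorithms by averaging uniformly over shrinking balls, and Chen (2021) describes the regions of test-score space in which DA can assign each school. What this note adds is the short route to AANP's formula and the error bound that comes with it.

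Section \ref{sec:setup} describes the market. Section \ref{sec:sd} explains the idea for serial dictatorship, and Section \ref{sec:score} states the theorem. The complete proof is in Appendix \ref{app:proof}.

\section{Using Cutoffs to Describe Centralized Assignment}\label{sec:setup}

The setting is AANP's large market, with applicants $i\in[0,1]$, schools $s=1,\dots,S$, and an outside option. An applicant's \textit{type} $\theta_i$ consists of her strict ranking of schools and her priorities. Type $\theta$ has priority $\rho_{\theta s}\in\{1,\dots,K,\infty\}$ at $s$, and $B_{\theta s}$ is the set of schools that $\theta$ ranks above $s$. Nobody is assigned to a school she leaves unranked, so $\theta$ is taken throughout to rank $s$.

Each applicant has random tie-breakers $R_{i1},\dots,R_{iV}\in[0,1]$. The first $U$ are lottery numbers, and the rest form the vector $\mathcal R_i$. School $s$ uses tie-breaker $v(s)$. It is a \textit{lottery school} if $v(s)\le U$ and a \textit{screened school} otherwise. It orders applicants by the position $\pi_{is}=\rho_{\theta_i s}+R_{iv(s)}$, favoring low values.

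Under DA, applicants propose to schools in order of preference, while each school holds its best proposals up to capacity and rejects the others. The outcome is summarized by a cutoff $\xi_s$ for each school, which in the large-market model is nonrandom. Say that $i$ \textit{qualifies} at $s$ if $\pi_{is}\le\xi_s$. Writing $D_i(s)$ for the indicator of assignment to $s$,
\begin{equation}\label{eq:cutoff}
D_i(s)=1\iff i\text{ qualifies at }s\text{ and at no school in }B_{\theta_i s}.
\end{equation}
This description of the match is also the starting point of AANP's proof.\footnote{It is their equation (6); see Azevedo and Leshno (2016) for cutoffs in continuum markets. AANP assume tie-breakers are independent across applicants to justify treating cutoffs as constants. That independence has no further role here.}

Write $\xi_s=\rho_s+\tau_s$, where the integer $\rho_s$ is the \textit{marginal priority} and $\tau_s\in[0,1]$ is the \textit{tie-breaker cutoff}. With probability one, a type $\theta$ applicant qualifies at $s$ if $\rho_{\theta s}<\rho_s$ and fails to qualify if $\rho_{\theta s}>\rho_s$. If $\rho_{\theta s}=\rho_s$, she qualifies exactly when $R_{iv(s)}\le\tau_s$.

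\section{From Half-Windows to Coin Tosses in Serial Dictatorship}\label{sec:sd}

Suppose first that there are no priorities and that all schools use one test score, with continuous positive density $f$. For a bandwidth $\delta>0$, call $(\tau_s-\delta,\tau_s+\delta]$ the \textit{window} of school $s$. Applicants in the left half of the window qualify at $s$, and those in the right half do not. When the window lies in $[0,1]$, the halves have probabilities
\[
\int_{\tau_s-\delta}^{\tau_s}f(r)\,dr\qquad\text{and}\qquad\int_{\tau_s-\delta}^{\tau_s}f(r+\delta)\,dr .
\]
The ratio of the integrands tends uniformly to one as $\delta\to0$, so the qualification rate in the window tends to one-half.

Nothing in this comparison is special to one dimension. With several test scores, any number of coordinates can be shifted at the same time while the others stay where they are.

\section{The Local DA Propensity Score}\label{sec:score}

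\subsection{Assumptions and Main Theorem}

Let $W_i$ be an applicant characteristic that assignment does not affect, such as a potential outcome.

\begin{assumption}\label{as:smooth}
Given $\theta_i=\theta$, and also given $\theta_i=\theta$ and $W_i=w$: (i) the lottery numbers are uniform on $[0,1]$, independent of one another and of $\mathcal R_i$; (ii) $\mathcal R_i$ has a continuous positive density on $[0,1]^{V-U}$.
\end{assumption}

\begin{assumption}\label{as:distinct}
No two screened schools that share a tie-breaker have the same tie-breaker cutoff in $(0,1)$.
\end{assumption}

Assumption \ref{as:smooth} spells out AANP's lottery model and smoothness condition; Appendix \ref{app:understanding} relates it to their wording. Assumption \ref{as:distinct} is weaker than their requirement that all cutoffs other than 1 be distinct.

Each applicant receives a label $t_{ib}(\delta)$ at each school $b$. The label is $a$ (always) if $\rho_{\theta_i b}<\rho_b$ and $n$ (never) if $\rho_{\theta_i b}>\rho_b$. With marginal priority at a lottery school, it is $c$ (conditionally). With marginal priority at a screened school, it is $a$, $c$, or $n$ according as $R_{iv(b)}$ lies to the left of, inside, or to the right of the window $(\tau_b-\delta,\tau_b+\delta]$. Let $T_i(\delta)$ be the vector of labels. For $T=(t_1,\dots,t_S)$, the local DA propensity score is
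\[
\psi_s(\theta,T)=\lim_{\delta\to0}E[D_i(s)\mid\theta_i=\theta,\ T_i(\delta)=T].
\]
Such limits are considered whenever the conditioning event has positive probability for all small $\delta$.

A screened school with cutoff 0 or 1 has only half a window inside $[0,1]$, and qualification within it is not random. The following \textit{endpoint convention} covers this case: in evaluating the formulas below, a label $t_b=c$ at a screened school is read as $n$ if $\tau_b=0$ and as $a$ if $\tau_b=1$. The conditioning event is unchanged.

Let $B^v_{\theta s}$ consist of the schools in $B_{\theta s}$ that use tie-breaker $v$. AANP's \textit{most informative disqualification} is
\[
\MID^v_{\theta s}=
\begin{cases}
1&\text{if }\rho_{\theta b}<\rho_b\text{ for some }b\in B^v_{\theta s},\\
\max\{\tau_b: b\in B^v_{\theta s},\ \rho_{\theta b}=\rho_b\}&\text{otherwise,}
\end{cases}
\]
with $\max\emptyset=0$. Finally, put
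\begin{gather*}
m_s(\theta,T)=\bigl|\{v>U:\MID^v_{\theta s}=\tau_b\text{ and }t_b=c\text{ for some }b\in B^v_{\theta s}\}\bigr|,\\
\sigma_s(\theta,T)=0.5^{\,m_s(\theta,T)},\qquad
\lambda_s(\theta)=\prod_{v=1}^U\bigl(1-\MID^v_{\theta s}\bigr).
\end{gather*}

\begin{theorem}[AANP's Local DA Propensity Score]\label{thm:main}
In a large DA market satisfying Assumptions \ref{as:smooth} and \ref{as:distinct}, for all $s$, $\theta$, $T$, and $w$,
\[
\lim_{\delta\to0}E[D_i(s)\mid\theta_i=\theta,\ T_i(\delta)=T,\ W_i=w]=\psi_s(\theta,T).
\]
The score is zero if (a) $t_s=n$, or (b) $t_b=a$ for some $b\in B_{\theta s}$. In all other cases,
\begin{equation}\label{eq:score}
\psi_s(\theta,T)=\sigma_s(\theta,T)\,\lambda_s(\theta)\times
\begin{cases}
1&\text{if }t_s=a,\\[4pt]
\max\left\{0,\dfrac{\tau_s-\MID^{v(s)}_{\theta s}}{1-\MID^{v(s)}_{\theta s}}\right\}&\text{if }t_s=c\text{ and }v(s)\le U,\\[12pt]
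0.5&\text{if }t_s=c\text{ and }v(s)>U,
\end{cases}
\end{equation}
where the product is taken to be zero when $\lambda_s(\theta)=0$.
\end{theorem}

\subsection{Score Accuracy at a Positive Bandwidth}

The proof obtains the limit from an inequality. Let $f$ be the density of $\mathcal R_i$ given $\theta_i=\theta$ and $W_i=w$, and set
\[
\kappa(\delta)=\max\{f(x)/f(y): x,y\in[0,1]^{V-U},\ \|x-y\|_\infty\le\delta\},
\]
with $\kappa=1$ if $V=U$. Let $\delta_0$ be half the smallest gap between distinct elements of $\{0,1,\tau_1,\dots,\tau_S\}$, and let $p$ be the value that Theorem \ref{thm:main} assigns to the score. For every $\delta<\delta_0$ at which the conditioning event has positive probability,
\begin{equation}\label{eq:bound}
p/\kappa(\delta)\ \le\ E[D_i(s)\mid\theta_i=\theta,\ T_i(\delta)=T,\ W_i=w]\ \le\ p\,\kappa(\delta).
\end{equation}
In particular, if $\log f$ has Lipschitz constant $M$ in the maximum norm, the formula is accurate to within a factor $e^{M\delta}$.

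\section{Summary and Next Steps}

The local DA propensity score is the volume of a box of lottery numbers divided by a number of congruent cells. Seen this way, AANP's theorem requires only one fact from analysis, that a continuous function on a cube is uniformly continuous. The argument treats cutoffs as fixed, as the theorem does. A natural next question is whether a bound like \eqref{eq:bound} holds in finite markets, where shifting an applicant's tie-breakers can also shift the cutoffs.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Fix $\delta<\delta_0$. Let $P$ denote probability given $\theta_i=\theta$ and $W_i=w$, and let $G$ be the event $T_i(\delta)=T$. Almost surely on $G$, the applicant qualifies where her label is $a$ and fails where it is $n$. By \eqref{eq:cutoff}, the assignment probability is therefore zero in cases (a) and (b). Assume that neither case holds. On $G$, assignment to $s$ then amounts to
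\begin{equation}\label{eq:need}
R_{iv(b)}>\tau_b\ \text{ for each }b\in B_{\theta s}\text{ with }t_b=c,
\qquad R_{iv(s)}\le\tau_s\ \text{ if }t_s=c.
\end{equation}
Let $L$ be the event that the inequalities in \eqref{eq:need} for lottery schools hold, and $H$ the event that those for screened schools hold. Since $G$ and $H$ depend only on $\mathcal R_i$,
\[
P(D_i(s)=1\mid G)=P(L)\,P(H\mid G).
\]

\paragraph{Lottery schools.}
No school in $B_{\theta s}$ has label $a$. Up to a null set, $L$ thus confines each lottery number $R_{iv}$ to $(\MID^v_{\theta s},1]$, except that the upper end is $\tau_s$ when $v=v(s)$ and $t_s=c$. Multiplying lengths gives $P(L)=\lambda_s(\theta)$, with the factor $1-\MID^{v(s)}_{\theta s}$ replaced by $\max\{0,\tau_s-\MID^{v(s)}_{\theta s}\}$ when $s$ is a lottery school with $t_s=c$.

\paragraph{Screened schools.}
Let $C$ be the set of screened schools appearing in \eqref{eq:need}, and take $b\in C$. By the endpoint convention, $0<\tau_b<1$. By Assumption \ref{as:distinct} and $\delta<\delta_0$, the window of $b$ lies in $[0,1]$ and is disjoint from the window of every other school using $v(b)$. Hence:
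\begin{quote}
$(*)$\quad As $R_{iv(b)}$ ranges over the window of $b$, every other school using $v(b)$ keeps a single label, and that label is not $c$.
\end{quote}
In particular, the schools in $C$ use different tie-breakers. If $b\in C\cap B_{\theta s}$, the other schools in $B^{v(b)}_{\theta s}$ all have label $n$. Those among them at which $\theta$ is marginal thus have cutoffs below $\tau_b$, so $\MID^{v(b)}_{\theta s}=\tau_b$. It follows that $m_s(\theta,T)=|C\cap B_{\theta s}|$. So $2^{-|C|}$ equals $\sigma_s(\theta,T)$, times $0.5$ when $s$ is a screened school with $t_s=c$.

Now regard $G$ as a set of values of $\mathcal R_i$. Cutting it at $\tau_b$ in coordinate $v(b)$, for each $b\in C$, produces $2^{|C|}$ cells, one of which is $G\cap H$. By $(*)$, each cell is a translate of $G\cap H$ by a vector with entries in $\{-\delta,0,\delta\}$. Its probability is therefore within a factor $\kappa(\delta)$ of $P(G\cap H)$. Summing over cells shows that $P(G)$ is within a factor $\kappa(\delta)$ of $2^{|C|}P(G\cap H)$, that is,
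\[
2^{-|C|}/\kappa(\delta)\ \le\ P(H\mid G)\ \le\ 2^{-|C|}\kappa(\delta).
\]

\paragraph{The limit.}
The product $2^{-|C|}P(L)$ is the right-hand side of \eqref{eq:score}, so \eqref{eq:bound} holds. Because $\log f$ is uniformly continuous on the closed cube, $\kappa(\delta)\to1$ as $\delta\to0$. This gives the limit conditional on $W_i=w$. The same argument with $W_i$ omitted gives the same value for $\psi_s(\theta,T)$. \qed

\section{Understanding the Hypotheses of Theorem \ref{thm:main}}\label{app:understanding}

This appendix is not used in the proof. It explains why AANP's hypotheses have to be read as in Section \ref{sec:score}.

\paragraph{Smoothness in the conditioning group.}
AANP word their smoothness assumption for each applicant $i$. Their proof opens by asserting that conditional distributions inherit this smoothness, and it goes on to differentiate distributions conditioned on $\theta$ and $w$. Assumption \ref{as:smooth}(ii) places the condition on these groups directly.

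The passage from individuals to groups is valid under a mild bound. Suppose that applicant $i$ has a continuous positive density $f_i$, that $W_i$ is a fixed attribute of $i$, and that $\max_x f_i(x)$ has finite mean in the group. The group's density is the mean of the $f_i$, so it is positive and, by dominated convergence, continuous. For a single applicant no bound is needed, since Appendix \ref{app:proof} applies with $f=f_i$.

With no restriction on the group, however, the conclusion can fail. Take one screened school with capacity $1/4$, ranked by everyone, with a single priority. Let $Z$ have a smooth density supported in $[1/4,1/2]$. Applicant $i\in(0,1]$ draws her tie-breaker uniformly from $[0,1]$ with probability one-half, and otherwise draws it from the distribution of $1/2+iZ$. Every $f_i$ is smooth and at least $1/2$, and the cutoff is $\tau=1/2$. For $\delta\le1/4$, the left half of the window has mass $\delta/2$. Since $i$ is uniform, the right half has mass $\delta/2+\delta E[1/Z]/2$. The assignment rate in the window is thus $1/(2+E[1/Z])\le1/4$ for all such $\delta$, while the formula gives $1/2$.

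\paragraph{Continuity of the joint density.}
AANP's ``continuously differentiable'' joint distribution is taken here to mean one with a continuous density. Continuous first partial derivatives of the joint distribution function would not suffice. Let everyone have the same priority and rank two screened schools, which use different tie-breakers, followed by a third school with spare seats. Choose distinct $\tau_1,\tau_2\in(0,1)$, put $x=r_1-\tau_1$ and $y=r_2-\tau_2$, and let the density be proportional to $1+xy/(x^2+y^2)$. Set the first two capacities equal to demand at these cutoffs.

This density lies between positive constants and is continuous except at one point. By bounded convergence, its distribution function has continuous first partial derivatives. Yet for every small $\delta$, the share of applicants in both windows who are assigned to the third school is
\[
\frac14\left(1+\int_0^1\!\!\int_0^1\frac{xy}{x^2+y^2}\,dx\,dy\right)>\frac14,
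\]
while the formula gives $1/4$.

\paragraph{Cutoffs at the endpoints.}
AANP's limit calculation uses a positive density on both sides of a cutoff, so it applies to cutoffs in $(0,1)$. For these, the endpoint convention changes nothing. To see why it is needed otherwise, suppose that a screened school is everyone's first choice and is exactly filled by its priority 1 applicants. Then $\xi_s=2$, which AANP record as $\rho_s=2$ and $\tau_s=0$. Priority 2 applicants with $R_{iv(s)}\le\delta$ have label $c$ but are seated with probability zero. Formula \eqref{eq:score} would give $0.5$, whereas the convention gives the correct value.

\end{document}
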